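\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xxi}{\bm{\xi}}
\newcommand{\nnu}{\bm{\nu}}

\title{A Short Proof of Implicit Regularization for Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Nguyen, Hegde and Wong (2023) gave a group-sparse recovery guarantee for
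early-stopped, weight-normalized gradient descent on a diagonally grouped linear
network. Their proof follows a growth phase and then a sequence of error-halving
rounds. We replace both by one contraction inequality, valid from the first
iteration, for a potential that measures each magnitude through its reciprocal.
We keep their conditions on the design, the step size and the initialization,
with the same constants. The printed theorem needs two corrections, which we
justify by counterexamples: the noise in a large group must be measured in
Euclidean norm, and the stopping window must start earlier when the noise far
exceeds the whole signal. We prove the corrected theorem for all group sizes and
all noise levels.
\end{abstract}

\section{Introduction}

\textbf{Motivation.} The way a linear model is parameterized can make gradient
descent act as a structured estimator, even when the loss carries no penalty.
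\citet{li2023} exhibited this effect for group sparsity. They write each group of
coefficients as $u_l^2\vv_l$, with a scalar magnitude $u_l$ and a unit direction
$\vv_l$, and train from small magnitudes. Their main result (Theorem~3 there)
gives a window of iterations in which the active groups are accurate to the noise
level while the inactive groups are still negligible. The difficulty is a feedback
loop: each group is perturbed by the errors of the others, and its own error can
fall only as far as that perturbation allows.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & Magnitude tracked by & Division of time & Lemmas\\
\toprule
\citet{li2023} & $u_l$, then $|u_l^2-(u_l^\star)^2|$ & Growth, then halving rounds & 8\\
This paper & $|u_l^\star/u_l-1|$ & None & 3\\
\bottomrule
\end{tabular}
\caption{The two analyses of Algorithm~\ref{alg}. Here $u_l^\star$ is the true
magnitude of group $l$.}
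\end{table}

\textbf{Background.} For unstructured sparsity, recovery by early stopping was
established by \citet{vaskevicius2019} and \citet{zhao2019}, and extended to
deeper models by \citet{li2021}. In the scheme of \citet{vaskevicius2019}, an
active coordinate first grows to half of its target, after which its error is
halved repeatedly. \citet[Appendices C and D.1]{li2023} carry this scheme over to
groups, and re-estimate the directions and the perturbations in every round. We
know of no other proof of their theorem. Later work on neighboring models includes
\citet{chou2023}, on weight-normalized gradient flow for diagonal networks, and
\citet{ghosh2026}, who analyze gradient flow for sparse logistic regression through
envelopes for a Riccati-type equation. The question behind this paper is:
\begin{quote}
Can a single inequality account for both the escape from a small initialization
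and the convergence to the noise level?
\end{quote}

\textbf{Our contributions.} We give such an inequality (Lemma~\ref{lem:contract})
and deduce the recovery theorem from it (Theorem~\ref{thm:main}). The proof is
elementary and uses no outside result. It bounds the Euclidean error of each group,
with explicit constants, at every iteration up to the stopping time.

\textbf{Our techniques.} The error $|u^2-(u^\star)^2|$ barely moves while $u$ is
small, which is why an analysis based on it needs a separate growth phase. The
quantity $x=u^\star/u-1$ has no such plateau. In the model equation
$\dot u=2u((u^\star)^2-u^2)$ it satisfies
\[
\dot x=-2u^\star(u^\star+u)\,x,
\]
so it decays at rate at least $2(u^\star)^2$, however small $u>0$ is. Given a crude
upper bound on $u$, it also dominates the usual error, and hence the perturbation
that one group exerts on another. Taking a maximum over the groups then closes the
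feedback loop within a single step.

Passing to a reciprocal is the classical way to solve the logistic equation, whose
role in linear networks goes back at least to \citet{saxe2014}. Our contribution is
to use it as a potential for the coupled, noisy, discrete iteration. The crude upper
bounds in Lemma~\ref{lem:confine} follow the ideas of \citet{vaskevicius2019} and
\citet{li2023}. The observation that the step size $u_l^{-4}$ cancels the old
direction is also from \citet{li2023}. We prove everything that we use from these
works.

\textbf{A remark on the statement.} Read literally, Theorem~3 of \citet{li2023} is
false, so we prove a corrected form. Section~\ref{sec:main} describes the two
changes, and Proposition~\ref{prop:counter} shows that neither can be omitted.

\section{Setup}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and
the operator norm of a matrix, $\vee$ and $\wedge$ for maximum and minimum, and
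$[L]=\{1,\dots,L\}$. The symbol $\lesssim$ hides only absolute constants.

\textbf{Observation model.} The data are $\X\in\R^{n\times p}$ and
$\y=\X\w^\star+\xxi$, where $\w^\star\ne\mathbf 0$ and the noise $\xxi$ is
arbitrary. The coordinates are split into $L$ disjoint groups of sizes
$p_1,\dots,p_L$, and a subscript $l$ selects the entries or columns in group $l$.
Put
\[
a_l=\norm{\w_l^\star},\qquad S=\{l:a_l>0\},\qquad s=|S|,\qquad
m=\min_{l\in S}a_l,\qquad M=\max_{l\in S}a_l,\qquad \nnu=\tfrac1n\X^\top\xxi .
\]
For $l\in S$ let $u_l^\star=\sqrt{a_l}$ and $\vv_l^\star=\w_l^\star/a_l$. Thus $m$
and $M$ are the quantities $(u^\star_{min})^2$ and $(u^\star_{max})^2$ of
\citet{li2023}. Their design assumption, written with operator norms, is the
following.

\begin{assumption}\label{ass}
For every $l\in[L]$ and every $k\neq l$,
\[
\norm{\tfrac1n\X_l^\top\X_l-\I}\le\delta_{in},\qquad
\norm{\tfrac1n\X_l^\top\X_k}\le\delta_{out}.
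\]
\end{assumption}

\textbf{Reparameterization.} A pair $(\uu,\vv)\in\R^L\times\R^p$ represents the
vector $\w$ with blocks $\w_l=u_l^2\vv_l$. Its loss is
$\mathcal L(\uu,\vv)=\frac1{2n}\norm{\y-\X\w}^2$.\footnote{The factor $1/n$ is
missing from the displayed loss in \citet{li2023}, but is present in their gradient
flow and throughout their proofs.}

\textbf{Gradient dynamics.} Both gradients can be expressed through
\begin{equation}\label{eq:h}
\h(\uu,\vv):=\w+\tfrac1n\X^\top(\y-\X\w)
=\w^\star+\big(\tfrac1n\X^\top\X-\I\big)(\w^\star-\w)+\nnu ,
\end{equation}
the proxy for $\w^\star$ familiar from iterative thresholding
\citep{blumensath2009}. Indeed,
\begin{equation}\label{eq:grad}
\nabla_{\vv_l}\mathcal L=-u_l^2(\h_l-\w_l),\qquad
\partial_{u_l}\mathcal L=-2u_l\langle\vv_l,\h_l-\w_l\rangle .
\end{equation}

\section{Gradient Descent with Weight Normalization}\label{sec:main}

\begin{algorithm}[ht]
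\caption{\citep[Algorithm 1]{li2023}}\label{alg}
\begin{algorithmic}
\State Start from $u_l(0)=\alpha$ and arbitrary unit vectors $\vv_l(0)$, $l\in[L]$.
\For{$t=0,1,2,\dots$}
\State $\mathbf z_l=\vv_l(t)-u_l(t)^{-4}\,\nabla_{\vv_l}\mathcal L(\uu(t),\vv(t))$
 and $\vv_l(t+1)=\mathbf z_l/\norm{\mathbf z_l}$, for $l\in[L]$
\State $\uu(t+1)=\uu(t)-\gamma\nabla_{\uu}\mathcal L(\uu(t),\vv(t+1))$
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:grad} we have $\mathbf z_l=\h_l/u_l^2$. One step
$(\uu,\vv)\mapsto(\uu',\vv')$ of Algorithm~\ref{alg} therefore reads
\begin{equation}\label{eq:step}
\h_l(\uu,\vv)=\norm{\h_l(\uu,\vv)}\,\vv_l',\qquad
u_l'=u_l\,(1-2\gamma u_l^2+2\gamma c_l),\qquad
c_l:=\langle\vv_l',\h_l(\uu,\vv')\rangle .
\end{equation}
If the algorithm calls for a division by zero, $\vv_l'$ may be any unit vector
satisfying \eqref{eq:step}.

Given a precision $\epsilon>0$, let $\zeta$ be any number with
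\begin{equation}\label{eq:zeta}
\zeta\ \ge\ 80\epsilon\ \vee\ 40\max_{l\in[L]}\norm{\nnu_l},
\qquad\text{and put}\quad\lambda=\zeta\vee m .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $\delta_{in}\le\frac{m}{120M}$ and
$\delta_{out}\le\frac{m}{120sM}$. Run Algorithm~\ref{alg} with
\[
0<\alpha<\frac{\epsilon^4\wedge1}{M^4}\wedge\frac{m}{80L}\wedge\frac{\epsilon}{L},
\qquad 0<\gamma\le\frac1{20M},
\]
and define
\[
T_{lb}=\frac{\log\frac{M}{2\alpha^2}}{2\log(1+\frac{\gamma\lambda}2)}
+\Big\lfloor\log_2\frac M\zeta\Big\rfloor\frac5{2\gamma\lambda},
\qquad
T_{ub}=\frac1{\gamma\lambda}\log\frac1{\alpha^4}.
\]
Then every iterate with $T_{lb}\le t\le T_{ub}$ satisfies
\begin{equation}\label{eq:main}
\norm{u_l^2(t)\vv_l(t)-\w_l^\star}\le
\begin{cases}12\zeta,& l\in S,\\ \alpha,& l\notin S.\end{cases}
\end{equation}
If $\gamma\zeta\le3/2$, and in particular if $\zeta\le30M$, then
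$T_{lb}+10\le T_{ub}$. If $\zeta>M$, then \eqref{eq:main} holds for all
$0\le t\le T_{ub}$.
\end{theorem}

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:thm}. The conditions on
$\delta_{in},\delta_{out},\alpha,\gamma$ and the formula for $T_{lb}$ are those of
\citet[Theorem 3]{li2023}. That theorem asks for
$T_{ub}\ge\frac5{16\gamma\lambda}\log\frac1{\alpha^4}$, which our choice satisfies.
It bounds the $\ell_\infty$ error of each group, which is at most the left side of
\eqref{eq:main}. The two corrections are as follows.

\textbf{The noise level.} The printed theorem uses
$\zeta_\infty=80(\norm{\nnu}_\infty\vee\epsilon)$ for $\zeta$. This choice satisfies
\eqref{eq:zeta} whenever $\max_l\norm{\nnu_l}\le2(\norm{\nnu}_\infty\vee\epsilon)$,
for instance when all groups have size at most four, and then nothing changes. For
general groups one takes $\zeta=80(\max_l\norm{\nnu_l}\vee\epsilon)$. The original
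argument reaches the entrywise norm by using $\norm{\vv_l}_1\le\norm{\vv_l}_2$ in the
proof of its Lemma~12, and this inequality goes the wrong way.

\textbf{The window under overwhelming noise.} The printed theorem asserts a valid
window starting at $T_{lb}$ for every noise level, although for $\zeta\ge M$ its
proof examines only $t=0$. Theorem~\ref{thm:main} gives a window starting at
$T_{lb}$ when $\gamma\zeta\le3/2$. In the remaining case $\zeta>30M$, and it gives
the window $[0,T_{ub}]$.

\begin{proposition}\label{prop:counter}
Compute $T_{lb}$ with $\zeta=\zeta_\infty$, and let $C>0$. Each of the following
occurs in an instance where $T_{lb}$ is a positive integer and
$\delta_{in},\delta_{out},\alpha,\gamma$ satisfy the conditions of
Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For some $l\in S$, \
$\norm{\w_l(T_{lb})-\w_l^\star}_\infty\ge\frac1{120}\max_k\norm{\nnu_k}>C\zeta_\infty$.
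\item[(b)] All groups have size one, and $|w_l(T_{lb})|>C\alpha$ for some
$l\notin S$.
\end{enumerate}
\end{proposition}

For random noise, Theorem~\ref{thm:main} gives a rate of the form known for the
group Lasso \citep{huang2010,lounici2011}. When the group sizes are bounded, it is
the rate $s\sigma^2\log p/n$ of \citet[Corollary 1]{li2023}.

\begin{corollary}\label{cor}
Suppose that the $\xi_i$ are independent, with
$\mathbb Ee^{\theta\xi_i}\le e^{\sigma^2\theta^2/2}$ for all $\theta\in\R$. Let
$d=\max_lp_l$, $\epsilon^2=8\sigma^2(d+2\log(2p))/n$ and $\zeta=80\epsilon$, and let
$\delta_{in},\delta_{out},\alpha,\gamma$ be as in Theorem~\ref{thm:main}. With
probability at least $1-1/(16p^3)$, every iterate with $T_{lb}\le t\le T_{ub}$
satisfies
\[
\norm{\w(t)-\w^\star}^2\lesssim\frac{s\sigma^2(d+\log p)}n .
\]
\end{corollary}

\section{Discussion}

In the reciprocal variable, escape from the initialization and local convergence
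are the same geometric decay. The two terms of $T_{lb}$ together count the steps
needed to bring one potential from $M^{3/2}/\alpha$ down to order $\zeta$. We have
treated only Algorithm~\ref{alg}. The results of \citet{li2023} on gradient flow, and
on a variant with a smaller step size for the directions, are separate statements
that we neither use nor reprove. For that variant the old direction no longer
cancels, so the direction estimate in Lemma~\ref{lem:contract} would have to change.

\begin{thebibliography}{99}

\bibitem[Blumensath and Davies(2009)]{blumensath2009}
T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing.
\emph{Applied and Computational Harmonic Analysis}, 27(3), 2009.

\bibitem[Chou et~al.(2023)]{chou2023}
H.-H. Chou, H.~Rauhut, and R.~Ward. Robust implicit regularization via weight
normalization. arXiv:2305.05448, 2023.

\bibitem[Ghosh et~al.(2026)]{ghosh2026}
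A.~Ghosh, B.~Yu, M.~K. Warmuth, and P.~Bartlett. Hard labels sampled from sparse
targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

\bibitem[Huang and Zhang(2010)]{huang2010}
J.~Huang and T.~Zhang. The benefit of group sparsity. \emph{Annals of Statistics},
38(4), 2010.

\bibitem[Li et~al.(2021)]{li2021}
J.~Li, T.~V. Nguyen, C.~Hegde, and R.~K.~W. Wong. Implicit sparse regularization:
The impact of depth and early stopping. In \emph{NeurIPS}, 2021. arXiv:2108.05574.

\bibitem[Li et~al.(2023)]{li2023}
J.~Li, T.~V. Nguyen, C.~Hegde, and R.~K.~W. Wong. Implicit regularization for group
sparsity. In \emph{ICLR}, 2023. arXiv:2301.12540.

\bibitem[Lounici et~al.(2011)]{lounici2011}
K.~Lounici, M.~Pontil, S.~van~de Geer, and A.~B. Tsybakov. Oracle inequalities and
optimal inference under group sparsity. \emph{Annals of Statistics}, 39(4), 2011.

\bibitem[Saxe et~al.(2014)]{saxe2014}
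A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear
dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.

\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vaskevicius2019}
T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for
optimal sparse recovery. In \emph{NeurIPS}, 2019. arXiv:1909.05122.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhao et~al.(2019)]{zhao2019}
P.~Zhao, Y.~Yang, and Q.-C. He. High-dimensional linear regression via implicit
regularization. arXiv:1903.09367, 2019.

\end{thebibliography}

\appendix

\section{Analysis of gradient descent}\label{app:lemmas}

In this appendix the hypotheses of Theorem~\ref{thm:main} are in force, and every
block of $\vv$ is a unit vector. Note that $\alpha<1$, because
$\alpha<M\wedge M^{-4}$. We call $\uu$ \emph{confined} if
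\[
u_l^2\le a_l+\frac\lambda{16}\quad\text{for }l\in S,\qquad\qquad
u_l^2\le\alpha\quad\text{for }l\notin S .
\]

\subsection{The perturbation}

\begin{lemma}\label{lem:pert}
Let $\uu$ be confined, and let $r=\max_{k\in S}\norm{\w_k-\w_k^\star}$. For every
$l\in[L]$,
\[
\norm{\h_l(\uu,\vv)-\w_l^\star}\le\frac{m\,r}{60M}+\frac\zeta{39}\le\frac\lambda{16}.
\]
\end{lemma}

\begin{proof}
Expand \eqref{eq:h} block by block. Since $\delta_{in},\delta_{out}\le1/120$, the
left side is at most
\[
(\delta_{in}+s\delta_{out})\,r+\frac{L\alpha}{120}+\frac\zeta{40}.
\]
The first inequality follows from $L\alpha\le\epsilon\le\zeta/80$. The second follows
from $r\le2M+\lambda/16$ and $\frac1{30}+\frac1{960}+\frac1{39}<\frac1{16}$.
\end{proof}

\subsection{Bounded updates}

\begin{lemma}\label{lem:confine}
The vector $\uu(t)$ is confined for $0\le t\le T_{ub}$.
\end{lemma}

\begin{proof}
We use induction on $t$, starting from $\alpha^2\le\alpha\le m/80$.

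Suppose first that $\gamma\lambda\le3/2$. Put $U_l=\sqrt{a_l+\lambda/16}$, so that
$4\gamma U_l^2\le\frac15+\frac38<1$. At a confined iterate we have $|u_l|\le U_l$ for
all $l$, and $|c_l|\le U_l^2$ by Lemma~\ref{lem:pert}. Hence \eqref{eq:step} gives
\[
|u_l'|\le|u_l|\big(1+2\gamma(U_l^2-u_l^2)\big).
\]
For $l\in S$, the right side is at most $|u_l|+4\gamma U_l^2(U_l-|u_l|)\le U_l$. For
$l\notin S$, it is at most $|u_l|(1+\gamma\lambda/8)$. Multiplying this last bound
over the steps before time $t\le T_{ub}$ gives
\begin{equation}\label{eq:slow}
u_l^2(t)\le\alpha^2e^{\gamma\lambda T_{ub}/4}=\alpha .
\end{equation}

If $\gamma\lambda>3/2$, then $M<\lambda/30$, and we show that $u_l^2\le\alpha$ for
\emph{all} $l$. While this holds, Lemma~\ref{lem:pert} applies with $r\le2M$ and gives
$|c_l|\le M+m/30+\zeta/39\le\lambda/16$. So $|u_l'|\le|u_l|(1+\gamma\lambda/8)$, and
\eqref{eq:slow} holds for every group.
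\end{proof}

\subsection{The contraction}

Let $S_+=\{l:a_l\ge\lambda\}$ and $\rho=1+\gamma\lambda/2$. Define
\[
\Phi(\uu,\vv)=\zeta\ \vee\ \max_{l\in S_+}\
a_l\Big(\Big|\frac{u_l^\star}{u_l}-1\Big|\vee\norm{\vv_l-\vv_l^\star}\Big),
\]
with $\Phi=\zeta$ if $S_+$ is empty.

\begin{lemma}\label{lem:contract}
Let $\uu$ be confined, with $u_l>0$ for $l\in S_+$. Then
\begin{enumerate}
\item[(i)] $\norm{\w_l-\w_l^\star}\le4\Phi(\uu,\vv)$ for all $l\in S$;
\item[(ii)] $u_l'>0$ for $l\in S_+$, and
$\Phi(\uu',\vv')\le\zeta\vee\rho^{-1}\Phi(\uu,\vv)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(\uu,\vv)$. For $l\in S_+$ put $x_l=u_l^\star/u_l-1$. Since
$u_l^2\le\frac{17}{16}a_l$,
\begin{equation}\label{eq:factor}
a_l-u_l^2=u_l(u_l+u_l^\star)\,x_l,\qquad u_l^2\le u_l(u_l+u_l^\star)\le3a_l .
\end{equation}

(i) For $l\in S_+$, the error is at most
$|u_l^2-a_l|+a_l\norm{\vv_l-\vv_l^\star}\le3\Phi+\Phi$. For $l\in S\setminus S_+$ we
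have $m\le a_l<\lambda$, so $\lambda=\zeta$ and the error is at most
$u_l^2+a_l\le3\zeta$.

(ii) Let $l\in S_+$. By (i), Lemma~\ref{lem:pert} and
$\frac4{60}+\frac1{39}<\frac1{10}$, the vector $\h_l=\h_l(\uu,\vv)$ satisfies
\begin{equation}\label{eq:beta}
\norm{\h_l-\w_l^\star}\le\beta:=\frac\Phi{10}\wedge\frac\lambda{16}.
\end{equation}
As $\h_l=\norm{\h_l}\vv_l'$ and $a_l=\norm{\w_l^\star}$, the triangle inequality gives
\begin{equation}\label{eq:dir}
a_l\norm{\vv_l'-\vv_l^\star}\le\big|a_l-\norm{\h_l}\big|+\norm{\h_l-\w_l^\star}
\le2\beta\le\Phi/\rho ,
\end{equation}
where the last step uses $\gamma\lambda\le\gamma a_l\le1/20$. This is the required
bound for the directions. It also shows that $\Phi(\uu,\vv')\le\Phi$, so
\eqref{eq:beta} holds for $\h_l(\uu,\vv')$ as well. Combining that with
\eqref{eq:dir},
\[
|c_l-a_l|=\big|\langle\vv_l',\,\h_l(\uu,\vv')-a_l\vv_l'\rangle\big|\le3\beta,
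\qquad\text{so}\qquad |c_l-a_l|\le0.3\,\Phi\quad\text{and}\quad c_l\ge0.8\,a_l .
\]

For the magnitudes, put $b=1-2\gamma u_l^2\in(0,1]$. Then
$u_l'=(b+2\gamma c_l)u_l>0$, and $x_l'=u_l^\star/u_l'-1$ satisfies
\[
(b+2\gamma c_l)\,x_l'=x_l+2\gamma(u_l^2-c_l)
=\big(1-2\gamma u_l(u_l+u_l^\star)\big)\,x_l+2\gamma(a_l-c_l).
\]
By \eqref{eq:factor} and $6\gamma a_l<1$, the coefficient of $x_l$ on the right lies
in $[0,b]$. Since $b+0.6\gamma a_l\le2$, we conclude that
\[
a_l|x_l'|\le\frac{b+0.6\,\gamma a_l}{b+1.6\,\gamma a_l}\,\Phi
\le\frac{\Phi}{1+\gamma a_l/2}\le\frac\Phi\rho .\qedhere
\]
\end{proof}

\section{Proofs for the results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Lemma~\ref{lem:confine} gives \eqref{eq:main} for $l\notin S$ and all
$0\le t\le T_{ub}$. For $l\in S$ we have $u_l^\star/\alpha\ge\sqrt{m/\alpha}\ge2$, so
$\Phi(\uu(0),\vv(0))\le\zeta\vee(M^{3/2}/\alpha)$. Lemmas~\ref{lem:confine}
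and~\ref{lem:contract} now give
\begin{equation}\label{eq:anytime}
\max_{l\in S}\norm{\w_l(t)-\w_l^\star}\le4\Phi(\uu(t),\vv(t))
\le4\Big(\zeta\vee\frac{M^{3/2}}{\alpha\rho^{\,t}}\Big),
\qquad0\le t\le T_{ub}.
\end{equation}

It remains to substitute the stated times. If $\zeta>M$, then $S_+$ is empty and
$\Phi=\zeta$, so \eqref{eq:main} holds from $t=0$. If $\zeta\le M$, then
$\gamma\lambda\le1/20$, and Bernoulli's inequality gives
$\rho^{5/(2\gamma\lambda)}\ge2$. Hence
\[
\rho^{T_{lb}}\ge\frac{\sqrt M}{\sqrt2\,\alpha}\cdot2^{\lfloor\log_2(M/\zeta)\rfloor}
\ge\frac{M^{3/2}}{3\alpha\zeta},
\]
and the right side of \eqref{eq:anytime} is at most $12\zeta$ for $t\ge T_{lb}$.

Finally, let $\gamma\zeta\le3/2$, so that $\gamma\lambda\le3/2$. By concavity,
$2\log\rho\ge\frac43\log(\frac74)\,\gamma\lambda\ge0.74\,\gamma\lambda$. The condition
on $\alpha$ gives $M\le\alpha^{-1/4}$ and $M/\zeta\le\alpha^{-1/4}/80$. With
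$\Lambda=\log(1/\alpha)>0$, we obtain
\[
\gamma\lambda\,T_{lb}\le\frac{2.25\,\Lambda}{0.74}
+\frac52\Big(\frac{\Lambda}{4\log2}-\log_280\Big)
\le4\Lambda-15=\gamma\lambda\,T_{ub}-15 .
\]
Thus $T_{lb}+10\le T_{ub}$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

With the other parameters fixed, $T_{lb}$ is continuous in $\alpha$ and tends to
infinity as $\alpha\to0$. It is therefore a positive integer for arbitrarily small
values of $\alpha$, and we use only such values.

(a) Take a single group, with $n=p=d+1$, and let $\delta=1/120$. Put
$\mathbf e=(1,0,\dots,0)^\top$, $\mathbf f=(0,1,\dots,1)^\top/\sqrt d$ and
$\mathbf g=\mathbf f+\delta\mathbf e$. Choose $\X$ with
\[
\tfrac1n\X^\top\X=\I-\delta(\mathbf e\mathbf f^\top+\mathbf f\mathbf e^\top),
\qquad\text{so that}\qquad
\tfrac1n\X^\top\X\mathbf g=(1-\delta^2)\mathbf f .
\]
Assumption~\ref{ass} holds with $\delta_{in}=\delta_{out}=\delta$. Fix $\tau>0$ and a
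unit vector $\mathbf q\perp\mathbf g$, and consider the two instances
\[
\w^\star=\mathbf q\pm\tau\mathbf g,\qquad\xxi=\mp\tau\X\mathbf g,\qquad
\epsilon=\tau/\sqrt d .
\]
They have the same data $\y=\X\mathbf q$ and the same value of $m=M$. Both have
$\norm{\nnu}\le\tau$ and $\zeta_\infty=80\tau/\sqrt d$. With a common admissible step
size and initialization, they share $T_{lb}$ and all iterates. The first coordinates
of the two signals differ by $2\tau\delta$, so in one instance
$\norm{\w(T_{lb})-\w^\star}_\infty\ge\tau/120$. This exceeds $C\zeta_\infty$ for large
$d$. The same argument applies to any estimator.

(b) Take $n=p=L=2$, $\X=\sqrt2\,\I$, $\w^\star=(1,0)^\top$, $\nnu=(0,1000)^\top$,
$\epsilon=1$ and $\gamma=1/20$. Then $\zeta_\infty=\lambda=80000$ and
$1+\gamma\lambda/2=2001$, so
\[
\frac{\log(1/\alpha)}{\log2001}-1\le T_{lb}\le\frac{\log(1/\alpha)}{\log2001}.
\]
Here $\h=\w^\star+\nnu$ at every step, and \eqref{eq:step} becomes
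$u_2'=u_2(101-u_2^2/10)$. By induction, $100^t\alpha\le u_2(t)\le101^t\alpha\le1$ for
$t\le T_{lb}$. Since $100\ge2001^{3/5}$, we get
$|w_2(T_{lb})|\ge10^{-4}\alpha^{4/5}$. This exceeds $C\alpha$ for small $\alpha$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The unit sphere of $\R^{p_l}$ has a $\frac12$-net $\mathcal N_l$ with at most
$5^{p_l}$ points \citep[Corollary 4.2.13]{vershynin2018}. Approximating the direction
of $\nnu_l$ by a point of the net gives
$\norm{\nnu_l}\le2\max_{\mathbf q\in\mathcal N_l}\langle\mathbf q,\nnu_l\rangle$. Each
$\langle\mathbf q,\nnu_l\rangle$ is sub-Gaussian with variance proxy
$\sigma^2\norm{\X_l\mathbf q}^2/n^2\le2\sigma^2/n$. By the Chernoff bound and a union
bound,
\[
\mathbb P\Big(\max_l\norm{\nnu_l}>2\epsilon\Big)
\le L\,5^d\,e^{-n\epsilon^2/(4\sigma^2)}\le\frac1{16p^3}.
\]
Outside this event, $\zeta=80\epsilon$ satisfies \eqref{eq:zeta}, and
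Theorem~\ref{thm:main} yields
$\norm{\w(t)-\w^\star}^2\le s(12\zeta)^2+L\alpha^2\lesssim s\epsilon^2$. \qed

\end{document}
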